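# Approximate Matrix Multiplication with Limited Space in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass approximation of $XY^T$ by a product of two matrices with $\ell$ columns. The inputs $X,Y$ have $n$ columns, at most $m$ rows, and $N$ non-zero entries in total. Sparse co-occurring directions attains the spectral error $16\|X\|_F\|Y\|_F/(5\ell)$ with $O(m\ell)$ space and $\widetilde O(N\ell+n\ell^2)$ time. Sampling the columns first removes the factor $\ell$ from $N\ell$, but introduces a term $m\ell^3$. In this paper, we attain the error $(1+\epsilon)\|X\|_F\|Y\|_F/\ell$ with $O(m\ell)$ space and $O(N)+\widetilde O(m\ell^2/\epsilon^2)$ expected time. Up to logarithmic factors, this is the cost of reading the input plus one QR decomposition of the output. The key idea is to write $XY^T$ as a telescoping sum over nested column samples, and to give each term a sketch whose width is inversely proportional to its sample size. For bounded integer inputs, we also obtain the sharper rank-$k$ bound of Luo et al., with leading constant $1+\epsilon$, in $\widetilde O(Nk+m\ell^2/\epsilon^2)$ time. Finally, we prove that for constant $\epsilon$ our algorithm uses a nearly optimal number of column operations.

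## 1 Introduction

In approximate matrix multiplication (AMM) with limited space, the column pairs $(X_i,Y_i)$ of $X\in\mathbb R^{m_x\times n}$ and $Y\in\mathbb R^{m_y\times n}$ arrive one at a time. After a single pass, we must return $B_X\in\mathbb R^{m_x\times\ell}$ and $B_Y\in\mathbb R^{m_y\times\ell}$ such that $B_XB_Y^T$ is close to $XY^T$ in the spectral norm. The problem arises in canonical correlation analysis and information retrieval, and its special case $X=Y$ is covariance sketching. We write $m=\max(m_x,m_y)$ and $N=\operatorname{nnz}(X)+\operatorname{nnz}(Y)$.

Column sampling (Drineas, Kannan, and Mahoney 2006) is fast, but its guarantee requires about $\ell^2$ columns to reach the error $\|X\|_F\|Y\|_F/\ell$. Co-occurring directions (COD) of Mroueh, Marcheret, and Goel (2017), which builds on frequent directions (Liberty 2013), reaches this error with $O(\ell)$ columns and $O(nm\ell)$ time. For sparse inputs, Wan and Zhang (2021) introduced sparse co-occurring directions (SCOD). Their main theorem states that, with probability $1-\delta$,
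$$\|XY^T-B_XB_Y^T\|\le \frac{16\|X\|_F\|Y\|_F}{5\ell}. \tag{1}$$
SCOD uses $O(m\ell)$ space and $\widetilde O(N\ell+n\ell^2)$ expected time, in addition to the $O(m\ell^2)$ cost of processing at least one buffer. With the same resources, Luo et al. (2021) proved that for $k<\ell$,
$$\|XY^T-B_XB_Y^T\|\le\left(\frac{2+\epsilon}{\ell-k}+\frac{(1+\epsilon)k}{(\ell-k)^2}\right)\Delta_k,\qquad \Delta_k=\|X\|_F\|Y\|_F-\sum_{i=1}^k\sigma_i(XY^T). \tag{2}$$
They also showed that errors of this order require $\Omega(m\ell)$ bits of memory.

The running time is less well understood. Gaussian two-sided sketches (Tropp et al. 2017) can be applied directly to $XY^T$, but they too spend $\Theta(\ell)$ operations on every non-zero entry. Recent sliding-window methods spend $\widetilde O(m\ell)$ per column (Yin et al. 2026). The closest work to ours is that of Huang (2019), who combined sampling with frequent directions when $X=Y$. For $1\le k\le\ell/2$, he obtained the error $O(\Delta_k/\ell)$ in optimal space, with time
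$$\widetilde O(Nk+nk^3+m\ell^3)\qquad\text{or}\qquad\widetilde O(nmk+m\ell^3). \tag{3}$$
The term $m\ell^3$ comes from sending $\ell^2$ sampled columns through a sketch of width $\ell$, and it can dominate. For dense inputs with $n=\ell^2$, the input size is $\Theta(m\ell^2)$, while all of these space-optimal methods have time bounds of order at least $m\ell^3$.

In this paper, we show that a wide sketch never has to process a large sample. Our contributions are as follows.

- We develop the multilevel product sketch (MPS). It replaces $16/5$ in (1) by $1+\epsilon$, keeps the $O(m\ell)$ space, and runs in $O(N)+\widetilde O(m\ell^2/\epsilon^2)$ expected time. In the example above, this is nearly linear.
- If each column pair has at most $d$ non-zero entries, a variant with $O(\ell)$ output columns runs in $O(N+m\ell)+\widetilde O((d\ell^2+\ell^3)/\epsilon^2)$ expected time.
- For bounded integer inputs, we attain the error $(1+\epsilon)\Delta_k/(\ell-k)$ in $\widetilde O(Nk+m\ell^2/\epsilon^2)$ expected time. This improves on (2), and on (3) even when $X=Y$.
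- We prove nearly matching lower bounds for algorithms that form the sketch by taking linear combinations of columns.

## 2 Preliminaries

This section fixes the notation and reviews our two building blocks.

### 2.1 Notation and Model

Let $M=XY^T$ and $\ell\le\min(m_x,m_y,n)$. Let $d_i=\operatorname{nnz}(X_i)+\operatorname{nnz}(Y_i)$, which we may assume is positive, and $d=\max_i d_i\le 2m$. For a matrix $A$, let $A^+$ be its pseudoinverse, $[A]_k$ its rank-$k$ truncated SVD, and $\tau_k(A)=\|A-[A]_k\|_F$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries.

As in the work cited above, the stream is fixed in advance and space is counted in real numbers. Arithmetic operations and random variates have unit cost, and a QR decomposition or SVD of an $a\times b$ matrix costs $O(ab\min(a,b))$. None of the running times uses fast matrix multiplication. The notation $\widetilde O$ hides polylogarithmic factors in $m$, $n$, $1/\delta$ and the dynamic range of the input.

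### 2.2 Two-Sided Sketching

The two-sided sketch of width $r$ (Clarkson and Woodruff 2009; Tropp et al. 2017; Nakatsukasa 2020) draws independent Gaussian matrices $\Omega\in\mathbb R^{m_y\times18r}$ and $\Psi\in\mathbb R^{m_x\times50r}$. It represents $D\in\mathbb R^{m_x\times m_y}$ by $D\Omega$ and $D^T\Psi$, and its estimate is
$$\widehat D=\big(D\Omega\,(\Psi^TD\Omega)^+\big)\big(D^T\Psi\big)^T. \tag{4}$$
The sketch takes $O(mr)$ space. Adding a multiple of $X_iY_i^T$ to $D$ takes $O(rd_i)$ time, and computing the two factors in (4) takes $O(mr^2)$ time. The following guarantee is of a standard type, and we prove it in the appendix for completeness.

**Lemma 1.** *For any fixed $D$, with probability at least $1-4e^{-r}$, we have $\|D-\widehat D\|\le48\,\tau_r(D)/\sqrt r$.*

### 2.3 Column Sampling

We call scores $p_1,\dots,p_n\ge0$ **$(k,W)$-valid** if there are orthogonal projections $P_X,P_Y$, each of rank at most $2k$, such that $w_i=\|(I-P_X)X_i\|_2\|(I-P_Y)Y_i\|_2$ satisfies
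$$\sum_{i=1}^n w_i\le W\qquad\text{and}\qquad w_i\le p_iW\quad\text{for all }i.$$
The projections and $W$ appear only in the analysis. Write $A^\perp=(I-P_X)A(I-P_Y)$. Since $A-A^\perp=P_XA+(I-P_X)AP_Y$, we have
$$\operatorname{rank}(A-A^\perp)\le4k. \tag{5}$$
The next lemma is the usual Frobenius bound for column sampling, applied to the projected columns.

**Lemma 2.** *Let the scores be $(k,W)$-valid, $s\ge L>0$, and $q_i=\min(1,sp_i)$. Independently, let $c_i=1/q_i$ with probability $q_i$, and $c_i=0$ otherwise. With probability at least $1-2e^{-L}$,*
$$\Big\|\Big(\sum_{i=1}^nc_iX_iY_i^T-M\Big)^\perp\Big\|_F\le2W\sqrt{L/s}.$$

## 3 Main Results

We first present MPS and its guarantees with simple norm-based scores. We then construct scores that give the rank-$k$ bound, analyze space and time, and state the lower bounds. The remaining proofs are in the appendix.

### 3.1 Multilevel Product Sketch

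Consider $k=0$, and let $M_0,M_1,\dots$ be estimates of $M$ from nested samples of sizes about $s_0,s_1,\dots$, where $s_j=2s_{j-1}$. By Lemma 2, the difference $D_j=M_j-M_{j-1}$ has Frobenius norm about $W/\sqrt{s_j}$. By Lemma 1, a sketch of width $r_j$ recovers $D_j$ with spectral error about $W/\sqrt{s_jr_j}$. Building this sketch takes about $s_jr_j$ vector operations.

Thus both the error and the cost of a level depend only on the product $s_jr_j$. We keep this product near $\ell^2$, so that the width is halved whenever the sample is doubled. The widths then sum to $O(\ell)$, and having many levels costs only a constant factor in space.

---

**Algorithm 1: Multilevel Product Sketch (MPS)**

**Input:** the stream $(X_i,Y_i)$ with scores $p_i$, integers $0\le k<\ell$, $\epsilon\in(0,1]$, $\delta\in(0,1)$.

1. Set $L=\lceil\ln(200\ell/\delta)\rceil$. Let $J\ge1$ be the least integer with $2^J(4k+L)\ge10^4\ell$.
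2. Set $S=(544(J+1)L\ell/\epsilon)^2$. For $0\le j\le J$, set $r_j=2^{J-j}(4k+L)$ and $s_j=S/r_j$.
3. The *active* levels are $0,\dots,J-1$, together with $J$ if $k\ge1$. For each active $j$, initialize an independent two-sided sketch of width $r_j$ for $D_j=0$.
4. For $i=1,\dots,n$:
   - Draw $u_i$ uniformly from $(0,1)$.
   - For $0\le j<J$, define $q_{ij}=\min(1,s_jp_i)$. Define $c_{ij}=1/q_{ij}$ if $u_i<q_{ij}$, and $c_{ij}=0$ otherwise. Define $c_{i,-1}=0$ and $c_{iJ}=1$. These values are evaluated only when needed.
   - Visit the active levels in decreasing order, and stop as soon as $c_{ij}=0$. At each level before stopping, add $(c_{ij}-c_{i,j-1})X_iY_i^T$ to the sketch of $D_j$.
5. Form $\widehat M=\sum_{j\text{ active}}\widehat D_j$ in factored form.
6. Return $B_X,B_Y$ with $\ell$ columns such that $B_XB_Y^T=[\widehat M]_\ell$.

---

**Lemma 3.** *For any fixed $(k,W)$-valid scores, with probability at least $1-\delta/2$,*
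$$\|M-\widehat M\|\le\frac12\left(\frac{\tau_{2\ell}(M)}{\sqrt\ell}+\frac{\epsilon W}{\ell}\right).$$

For $k=0$, we use the scores
$$p_i=\frac{w_i}{w_1+\dots+w_i},\qquad w_i=\|X_i\|_2\|Y_i\|_2, \tag{6}$$
with $0/0=0$. Let $\Lambda=1+\ln(\sum_iw_i/w_*)$, where $w_*$ is the first non-zero $w_i$ (and $\Lambda=1$ if there is none). For $b$-bit integer entries, $\Lambda=O(b+\log(mn))$. We state the error in terms of
$$E_\ell(M)=\sigma_{\ell+1}(M)+\frac{\tau_{2\ell}(M)}{\sqrt\ell},$$
whose first term is unavoidable for any output with $\ell$ columns.

**Theorem 1.** *Let $X,Y$ be real matrices, $\epsilon\in(0,1]$, and $2^{-\ell}\le\delta<1$. Run Algorithm 1 with $k=0$ and the scores (6). With probability at least $1-\delta$,*
$$\|XY^T-B_XB_Y^T\|\le E_\ell(XY^T)+\frac{\epsilon\|X\|_F\|Y\|_F}{\ell}\le\frac{(1+\epsilon)\|X\|_F\|Y\|_F}{\ell}. \tag{7}$$
*The space is $O(m\ell)$, independently of $\epsilon$. The expected time is*
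$$O\!\left(N+m\ell^2+\frac{d\ell^2}{\epsilon^2}\,\Lambda\log^3(2\ell)\log^2\frac{2\ell}{\delta}\right),$$
*and the time never exceeds $O(N\ell+m\ell^2)$.*

Compared with (1), both the error and the cost per non-zero entry are smaller. The last statement shows that the time stays within the bound for SCOD even if $\Lambda$ is huge.

For very sparse inputs, the term $m\ell^2$ becomes the bottleneck. It can be removed by allowing a constant factor more columns.

**Theorem 2.** *In the setting of Theorem 1, a variant of Algorithm 1 returns explicit matrices $B_X,B_Y$ with $O(\ell)$ columns that satisfy (7) with probability at least $1-\delta$. It uses $O(m\ell)$ space and $O(N+m\ell)+\widetilde O((d\ell^2+\ell^3)/\epsilon^2)$ expected time.*

### 3.2 Residual Scoring

For $k\ge1$, every sketch in MPS has width at least $4k$, so it absorbs the low-rank part in (5) without knowing the projections. We therefore need only scores that dominate the residual norms of the columns.

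We compute them by running the online sampling scheme of Cohen, Musco, and Pachocki (2016) on a Gaussian projection of the columns. Related scores were used for low-rank approximation by Cohen, Musco, and Musco (2017) and Braverman et al. (2020). Estimating leverage scores through a second random projection goes back to Spielman and Srivastava (2011).

---

**Algorithm 2: Residual Scoring (RS)**

**Input:** the stream $X_1,\dots,X_n$, its length $n$, $k\ge1$, $\delta$, and a bound $R\ge\max(2,\|X\|_F)$.

1. Set $\beta=\lceil\ln(128n^3/\delta)\rceil$, $h=32(k+\beta)$ and $b=h+2k$.
2. Draw Gaussian matrices $G\in\mathbb R^{b\times m_x}$ and $\Gamma\in\mathbb R^{32\beta\times b}$. Set $C=R\,I_b$ and $\Phi=\Gamma CG$.
3. For $i=1,\dots,n$:
   - Output $\pi_i=\min(1,\|\Phi X_i\|_2^2)$.
   - With probability $\pi_i$, *refresh*: set $v=CGX_i/\sqrt{\pi_i}$, replace $C$ by $(I+vv^T)^{-1/2}C$, redraw $\Gamma$, and recompute $\Phi=\Gamma CG$.

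---

**Lemma 4.** *Let $X$ have integer entries and $1\le k\le n$. Let $P_X$ project onto the top $\min(2k,\operatorname{rank}X)$ left singular vectors of $X$. With probability at least $1-\delta/4$,*
$$k\|(I-P_X)X_i\|_2^2\le\pi_i\,\tau_k(X)^2\qquad\text{for all }i.$$
*Moreover, the expected number of refreshes is $\mathbb E\sum_i\pi_i\le1+144\beta b\ln(1+R^4)$.*

In the same pass as MPS, we run RS on $X$ and on $Y$, with randomness independent of MPS, and set
$$p_i=\frac{\pi_i^X+\pi_i^Y}{2k}. \tag{8}$$

**Theorem 3.** *Let $X,Y$ be integer matrices with $\|X\|_F,\|Y\|_F\le R$, where $R\ge2$. Let $1\le k<\ell$, $\epsilon\in(0,1]$ and $\ln(n/\delta)\le\ell$. Run Algorithm 1 with the scores (8). With probability at least $1-\delta$,*
$$\|XY^T-B_XB_Y^T\|\le E_\ell(XY^T)+\frac{\epsilon\,\tau_k(X)\tau_k(Y)}{\ell}\le\frac{(1+\epsilon)\Delta_k}{\ell-k}.$$
*The space is $O(m\ell)$, and the expected time is*
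$$O\big(N(k+\log(n/\delta))\big)+\widetilde O(m\ell^2/\epsilon^2),$$
*where $\widetilde O$ hides a factor $\log R\cdot\operatorname{polylog}(n/\delta)$.*

When $X=Y$, we can also ensure $B_X=B_Y$. In step 6, keep only the $\ell$ largest positive eigenvalues of $(\widehat M+\widehat M^T)/2$. By Weyl's inequality, every discarded eigenvalue has magnitude at most $\sigma_{\ell+1}(M)+\|M-\widehat M\|$, so the proof is unchanged. This gives the frequent directions guarantee $\|XX^T-BB^T\|\le(1+\epsilon)\tau_k(X)^2/(\ell-k)$. Compared with (3), the term $m\ell^3$ becomes $m\ell^2$ and the term $nk^3$ disappears.

### 3.3 Space and Runtime Analysis

Under the assumptions of Theorems 1 and 3, we have $L=O(\ell)$. The choice of $J$ gives $J=O(\log(2\ell))$ and
$$10^4\ell\le r_0\le2\cdot10^4\ell+2L,\qquad\sum_jr_j\le2r_0=O(\ell). \tag{9}$$
Hence the sketches take $O(m\ell)$ space. The factors of $\widehat M$ have $O(\ell)$ columns. Steps 5 and 6 therefore take $O(m\ell^2)$ time and $O(m\ell)$ space, using (4), a QR decomposition of each factor, and one small SVD.

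Let $n_j$ be the number of indices $i$ with $c_{ij}\ne0$, and let $N_j\le dn_j$ be the sum of $d_i$ over these indices. Step 4 takes $O(n+\sum_{j\text{ active}}r_jN_j)$ time, which is always $O(N\ell)$ by (9). Given the scores, for $j<J$,
$$r_j\,\mathbb E[n_j]\le r_js_j\sum_ip_i=S\sum_ip_i. \tag{10}$$
So the levels below $J$ take $O(JSd\sum_ip_i)$ expected time, where $JS=O(\ell^2\epsilon^{-2}\log^3(2\ell)\log^2(2\ell/\delta))$.

**Theorem 1.** Level $J$ is inactive, and computing the scores takes $O(N)$ time. Let $W_i=w_1+\dots+w_i$. The first non-zero score is 1, and each later score satisfies $p_i=1-W_{i-1}/W_i\le\ln(W_i/W_{i-1})$. Thus $\sum_ip_i\le\Lambda$, and the time bounds follow.

**Theorem 3.** Level $J$ takes $O(N(k+L))$ time. In RS we have $b=O(\ell)=O(m)$, so the space is $O(m\ell)$. Computing all $\Phi X_i$ takes $O(\beta N)$ time. A refresh takes $O(\beta bm)$ time, because $(I+vv^T)^{-1/2}$ is the identity plus an explicit multiple of $vv^T$. By Lemma 4, all refreshes take $O(m\beta^2b^2\log R)=\widetilde O(mk^2)$ expected time, and $\mathbb E\sum_ip_i=O(\beta^2\log R)$. Since $L,\beta=O(\log(n/\delta))$, the time bound follows.

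### 3.4 Lower Bounds

A *column operation* forms a linear combination of two vectors, each of which is a column of $Y$ or the result of an earlier operation. We count the operations needed to obtain all columns of $B_Y$. Everything else is free: the choice of operations, their real coefficients, and $B_X$ may depend arbitrarily on the whole input, and space is unlimited.

Sampling, random projection, COD, SCOD and MPS all form $B_Y$ in this way when orthogonalization is done by Gram–Schmidt. MPS uses $O(\sum_{j\text{ active}}r_jn_j+\ell^2)$ column operations. By (10), for constant $\epsilon$ the expectation is $\widetilde O(\ell^2)$ in Theorem 1 and $\widetilde O(nk+\ell^2)$ in Theorem 3. Neither term can be improved by a polynomial factor.

**Theorem 4.** *Let $\gamma\ge1$, $n\ge\max(2,20\ell\log_2n)$ and $m_x=m_y\ge3n$.*

*(a) If $n\le\ell^2/(16\gamma^2)$, there is an input on which the error $\gamma\|X\|_F\|Y\|_F/\ell$ requires more than $\ell^2/(1280\gamma^2\log_2n)$ column operations.*

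*(b) For every $1\le k<\ell$, there is an input with $X=Y$ on which the error $\gamma\Delta_k/(\ell-k)$ requires more than $nk/(40\log_2n)$ column operations.*

For constant $\gamma$, part (a) applies to inputs with only $n=\Theta(\ell\log\ell)$ columns, where $\ell^2$ is far larger than $n$. Part (b) is an unconditional counterpart, in this model, of Huang's (2019) reduction from matrix multiplication, and it borrows his idea of scaling up one block of the input.

### 3.5 Discussions

First, telescoping over estimators of increasing accuracy is the principle of multilevel Monte Carlo (Giles 2008). It has been applied to sampled matrix products by Wu and Polydorides (2020), to least squares by Haas, Giles, and Nakatsukasa (2026), and to norm estimation by Woodruff, Xie, and Zhou (2026). The usual method averages repetitions at each level. MPS instead compresses each difference once, and uses Lemma 1 to convert a Frobenius bound into a much smaller spectral bound.

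Second, our results have some restrictions.

- Our input-sparsity time bounds contain one logarithm of the dynamic range, which the bound for SCOD does not.
- If $\delta<2^{-\ell}$, then (7) still holds, but (9) only gives $O(m(\ell+\log(1/\delta)))$ space.
- Theorem 3 needs $k$ in advance, whereas (2) holds for all $k$ at once. By Theorem 4(b), covering every $k<\ell$ would require nearly $n\ell$ column operations.
- Theorem 4 does not cover algorithms that mix different rows of $Y$, such as those based on Strassen's method.

## 4 Conclusions

We have shown that the accuracy and space of co-occurring directions can be attained in $O(N)+\widetilde O(m\ell^2)$ expected time, and its rank-$k$ refinement in $\widetilde O(Nk+m\ell^2)$ expected time. In both cases the number of column operations is nearly optimal. The results are theoretical: we have not optimized the constants or evaluated the algorithm empirically.

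## Appendix: Theoretical Analysis

We use the following published results.

**(F1)** (Halko, Martinsson, and Tropp 2011, Propositions 10.1 and 10.3.) If $A$ is fixed and $G$ is Gaussian with $q$ columns, then $\|AG\|\le\|A\|_F+(\sqrt q+t)\|A\|$ with probability at least $1-e^{-t^2/2}$.

**(F2)** (Davidson and Szarek 2001, Theorem II.13.) If $G$ is a $q\times p$ Gaussian matrix with $q\ge p$, then $\sigma_p(G)\ge\sqrt q-\sqrt p-t$ with probability at least $1-e^{-t^2/2}$.

**(F3)** (Pinelis 1994, Theorem 3.4, in Bernstein form.) Let $Z_i$ be independent mean-zero vectors in a Euclidean space, with $\|Z_i\|\le a$ and $\sum_i\mathbb E\|Z_i\|^2\le v$. Then $\Pr[\|\sum_iZ_i\|\ge t]\le2\exp\big(-\frac{t^2/2}{v+at/3}\big)$.

**(F4)** (Tropp 2011, Theorem 1.2.) Let $\Xi_i$ be symmetric $h\times h$ martingale differences. Suppose that almost surely $\lambda_{\max}(\Xi_i)\le a$ and $\|\sum_i\mathbb E[\Xi_i^2\mid\text{past}]\|\le v$. Then the probability that some partial sum has largest eigenvalue at least $t$ is at most $h\exp\big(-\frac{t^2/2}{v+at/3}\big)$.

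**(F5)** (Warren 1968; Goldberg and Jerrum 1995, Corollary 2.1.) A list of $q$ real polynomials of degree at most $D$ in $v\le q$ variables realizes at most $(8eDq/v)^v$ sign patterns in $\{-1,0,1\}^q$.

By (F1) and (F2), if $x$ is fixed and $G$ is Gaussian with $16t^2$ rows, where $t\ge1$, then
$$2t\|x\|_2\le\|Gx\|_2\le6t\|x\|_2, \tag{11}$$
where each inequality fails with probability at most $e^{-t^2/2}$. We also use the elementary bound $\sigma_{2r+1}(A)\le\tau_r(A)/\sqrt r$.

### A.1 Proof of Theorem 1

Space and time were bounded in Section 3.3. By Weyl's inequality,
$$\|M-[\widehat M]_\ell\|\le\|M-\widehat M\|+\sigma_{\ell+1}(\widehat M)\le\sigma_{\ell+1}(M)+2\|M-\widehat M\|.$$
So for any $(k,W)$-valid scores, the event of Lemma 3 implies
$$\|M-B_XB_Y^T\|\le E_\ell(M)+\epsilon W/\ell. \tag{12}$$
By Cauchy–Schwarz, $\sum_i\|X_i\|_2\|Y_i\|_2\le\|X\|_F\|Y\|_F$. Hence the scores (6) are $(0,\|X\|_F\|Y\|_F)$-valid, which proves the first inequality in (7).

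For the second, write $\sigma_i=\sigma_i(M)$ and $T=\sum_{i>\ell}\sigma_i$. Then $\tau_{2\ell}(M)^2\le\sigma_{2\ell+1}T\le T^2/\ell$. The nuclear norm of $M$ is at most $\|X\|_F\|Y\|_F$, so for every $0\le k<\ell$,
$$E_\ell(M)\le\frac1{\ell-k}\sum_{i=k+1}^{\ell}\sigma_i+\frac T\ell\le\frac1{\ell-k}\sum_{i>k}\sigma_i\le\frac{\Delta_k}{\ell-k}. \tag{13}$$
Taking $k=0$ completes the proof. ∎

### A.2 Proof of Lemma 3

Let $M_j=\sum_ic_{ij}X_iY_i^T$, so that $M_{-1}=0$ and $M_J=M$. Since $q_{ij}$ is non-decreasing in $j$, $c_{ij}=0$ implies $c_{ij'}=0$ for all $j'<j$. The early stop in step 4 therefore skips only zero updates, and each active level sketches $D_j=M_j-M_{j-1}$. If level $J$ is inactive, define $D_J=M-M_{J-1}$ and $\widehat D_J=0$. In both cases,
$$M-\widehat M=\sum_{j=0}^J(D_j-\widehat D_j).$$

By (9) and the choice of $S$, we have $s_j\ge S/r_0\ge L$. For each fixed $j$, the variables $c_{1j},\dots,c_{nj}$ are independent. By Lemma 2, except with probability $2Je^{-L}$,
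$$\|(M_j-M)^\perp\|_F\le\theta_j:=2W\sqrt{Lr_j/S}\qquad(0\le j\le J), \tag{14}$$
where the case $j=J$ is trivial.

Now condition on $u_1,\dots,u_n$. This fixes every $D_j$, and the sketching matrices remain Gaussian. Since $r_j\ge L$, the conclusion of Lemma 1 holds at all active levels except with probability $4(J+1)e^{-L}$. As $J+1\le16\ell$, the total failure probability is at most $96\ell e^{-L}\le\delta/2$. Assume that no failure occurs.

*Level 0.* We decompose
$$M_0=\Big([M]_{2\ell}+(M_0-M)-(M_0-M)^\perp\Big)+\big(M-[M]_{2\ell}\big)+(M_0-M)^\perp.$$
By (5), the first term has rank at most $2\ell+4k\le r_0$. Thus $\tau_{r_0}(D_0)\le\tau_{2\ell}(M)+\theta_0$, and $r_0\ge10^4\ell$ gives
$$\|D_0-\widehat D_0\|\le\frac{\tau_{2\ell}(M)}{2\sqrt\ell}+96W\sqrt{L/S}.$$

*Active levels $j\ge1$.* Since $r_j\ge4k$, (5) and (14) give $\tau_{r_j}(D_j)\le\|D_j^\perp\|_F\le2\theta_{j-1}$. Using $r_{j-1}=2r_j$,
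$$\|D_j-\widehat D_j\|\le\frac{96\,\theta_{j-1}}{\sqrt{r_j}}\le272W\sqrt{L/S}.$$

*Inactive level $J$.* Here $k=0$, so both projections vanish and $r_{J-1}=2L$. Hence $\|D_J\|\le\theta_{J-1}\le3WL/\sqrt S$.

Summing over the levels,
$$\|M-\widehat M\|\le\frac{\tau_{2\ell}(M)}{2\sqrt\ell}+\frac{272(J+1)LW}{\sqrt S}=\frac{\tau_{2\ell}(M)}{2\sqrt\ell}+\frac{\epsilon W}{2\ell}.\qquad∎$$

### A.3 Proof of Lemma 1

The argument follows Halko, Martinsson, and Tropp (2011) and Tropp et al. (2017). Assume $D\ne0$. Let $\tau=\tau_r(D)$ and $t=\sqrt{2r}$, so that $\sqrt{18r}=3t$ and $\sqrt{50r}=5t$. The matrix $D'=D-[D]_{2r}$ satisfies $\|D'\|_F\le\tau$ and $\|D'\|\le\tau/\sqrt r$. Let $V$ be an orthonormal basis of the row space of $[D]_{2r}$, and $Q$ an orthonormal basis of the column space of $D\Omega$.

By (F1) and (F2), except with probability $2e^{-r}$, the matrix $V^T\Omega$ has full row rank, $\|(V^T\Omega)^+\|\le1/t$, and $\|D'\Omega\|\le\tau+4t\tau/\sqrt r\le7\tau$. Then $F=D'\Omega(V^T\Omega)^+V^T$ has rank at most $2r$ and norm at most $7\tau/t$, so $\|F\|_F\le7\tau$.

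The columns of $[D]_{2r}+F=D\Omega(V^T\Omega)^+V^T$ lie in the span of $Q$. Therefore $E=(I-QQ^T)D$ equals $(I-QQ^T)(D'-F)$, and
$$\|E\|\le6\tau/\sqrt r,\qquad\|E\|_F\le8\tau.$$

Condition on $\Omega$. By (F1) and (F2) again, except with probability $2e^{-r}$, the matrix $\Psi^TQ$ has full column rank, $\|(\Psi^TQ)^+\|\le1/t$, and $\|\Psi^TE\|\le8\tau+36t\tau/\sqrt r\le59\tau$.

Write $D\Omega=QH$, where $H$ has full row rank. Then $(\Psi^TQH)^+=H^+(\Psi^TQ)^+$, so
$$\widehat D=Q(\Psi^TQ)^+\Psi^TD=QQ^TD+Q(\Psi^TQ)^+\Psi^TE.$$
Hence $\|D-\widehat D\|\le6\tau/\sqrt r+59\tau/\sqrt{2r}\le48\tau/\sqrt r$. ∎

### A.4 Proof of Lemma 2

We may assume $W>0$. Let $Z_i=(c_i-1)(X_iY_i^T)^\perp$, which vanishes if $q_i=1$ or $w_i=0$. Otherwise $q_i=sp_i\ge sw_i/W>0$, so $Z_i$ has mean zero and
$$\|Z_i\|_F\le\frac{w_i}{q_i}\le\frac Ws,\qquad\mathbb E\|Z_i\|_F^2\le\frac{w_i^2}{q_i}\le\frac{w_iW}s.$$
Apply (F3) in the Frobenius norm with $a=W/s$, $v=W^2/s$ and $t=2W\sqrt{L/s}\le2W$. The failure probability is at most $2e^{-6L/5}\le2e^{-L}$. ∎

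### A.5 Proof of Theorem 2

Omit step 6, and return the concatenations, over the active levels, of the left and right factors in (4). By (9), they have $O(\ell)$ columns. Their product is $\widehat M$, so Lemma 3 and (13) give (7). It remains to compute the left factors quickly.

Besides its sketch, let level $j$ store its updates in sparse buffers $S_X,S_Y$ with $D_j=S_XS_Y^T$. It discards these buffers permanently once they hold more than $m$ columns or more than $mr_j$ non-zero entries, a capacity rule taken from SCOD. All buffers together use $O(m\ell)$ space. At the end of the stream, there are two cases.

- If the buffers were discarded, then $n_j>m$ or $N_j>mr_j$. Evaluating (4) directly takes $O(mr_j^2)=O(n_jr_j^2+N_jr_j)$ time.
- Otherwise, compute $A=S_Y^T\Omega$ and $A'=S_X^T\Psi$, and then the left factor $S_X\big(A(A'^TA)^+\big)$. This takes $O(N_jr_j+n_jr_j^2+r_j^3+mr_j)$ time and $O(mr_j)$ space.

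By (10), $\mathbb E[N_jr_j+n_jr_j^2]\le S\Lambda(d+r_j)$. Summing over the levels and using (9), the total expected time is $O(N+m\ell+\ell^3+S\Lambda(Jd+\ell))$, as claimed. ∎

### A.6 Proof of Theorem 3

Space and time were bounded in Section 3.3. With probability at least $1-\delta/2$, the first conclusion of Lemma 4 holds for both $X$ and $Y$. Put $W=\tau_k(X)\tau_k(Y)$ and $w_i=\|(I-P_X)X_i\|_2\|(I-P_Y)Y_i\|_2$. Then
$$w_i\le\frac{\sqrt{\pi_i^X\pi_i^Y}}{k}\,W\le p_iW,\qquad\sum_iw_i\le\tau_{2k}(X)\tau_{2k}(Y)\le W.$$
So the scores are $(k,W)$-valid. They are independent of the randomness of MPS, so we may condition on them and apply Lemma 3. Thus (12) holds with probability at least $1-\delta$, which is the first inequality of the theorem.

By (13), the second inequality follows from $W\le\Delta_k$. To prove this, let $U,V$ contain the top $k$ left and right singular vectors of $M$. Then
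$$\sum_{i=1}^k\sigma_i(M)=\operatorname{tr}(U^TXY^TV)\le\|U^TX\|_F\|V^TY\|_F\le\|[X]_k\|_F\|[Y]_k\|_F.$$
By Cauchy–Schwarz, $\|[X]_k\|_F\|[Y]_k\|_F+\tau_k(X)\tau_k(Y)\le\|X\|_F\|Y\|_F$, which completes the proof. ∎

### A.7 Proof of Lemma 4

Let $g_i=GX_i$, and let $\xi_i\in\{0,1\}$ indicate a refresh at step $i$. With the convention $0/0=0$, define
$$K_i=R^{-2}I_b+\sum_{j\le i}\frac{\xi_j}{\pi_j}g_jg_j^T,\qquad\mu_i=g_i^TK_{i-1}^{-1}g_i.$$
Since $C^{-1}(I+vv^T)C^{-T}=(C^TC)^{-1}+g_ig_i^T/\pi_i$, induction shows that $C^TC=K_i^{-1}$ after step $i$. In particular, $\mu_i=\|Cg_i\|_2^2$ at the start of step $i$.

Each $\Gamma$ is drawn independently of $G$ and of the matrix $C$ with which it is used. At most $n$ draws are used, and for each we apply (11) with $t=\sqrt{2\beta}$ to all $n$ vectors $Cg_i$. Except with probability $2n^2e^{-\beta}$, we obtain
$$\min(1,8\beta\mu_i)\le\pi_i\le72\beta\mu_i\qquad\text{for all }i. \tag{15}$$

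*Step 1: the number of refreshes.* Under (15), a refresh multiplies $\det K_{i-1}$ by $1+\mu_i/\pi_i\ge1+1/(72\beta)\ge e^{1/(144\beta)}$. By the AM–GM inequality,
$$\sum_i\xi_i\le144\beta\ln\det(R^2K_n)\le144\beta b\ln\big(R^2\operatorname{tr}(K_n)/b\big).$$
The right side is non-negative on every outcome, and $\mathbb E\operatorname{tr}K_n\le bR^{-2}+b\|X\|_F^2$. The failure of (15) contributes at most $2n^3e^{-\beta}\le1$ to $\mathbb E\sum_i\xi_i$. Jensen's inequality now gives
$$\mathbb E\sum_i\pi_i=\mathbb E\sum_i\xi_i\le1+144\beta b\ln(1+R^4).$$

*Step 2: a lower bound on the tail.* Write $\tau=\tau_k(X)$ and $a_i=\|(I-P_X)X_i\|_2$. If $\operatorname{rank}X\le2k$, then every $a_i$ is zero and we are done. So assume $\operatorname{rank}X>2k$. We show $\tau\ge1/R$ by an argument of Clarkson and Woodruff (2009).

The product of the non-zero eigenvalues of $XX^T$ is, up to sign, a coefficient of its characteristic polynomial. It is therefore a positive integer. If $\sigma_{k+1}(X)<1$, this gives $1\le R^{2k}\sigma_{k+1}(X)^{2k}$. In either case, $\tau\ge\sigma_{k+1}(X)\ge1/R$.

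*Step 3: removing the top directions.* The matrix $GP_X$ has rank at most $2k$. As a function of it, choose $V\in\mathbb R^{b\times h}$ with orthonormal columns and $V^TGP_X=0$. Since $GP_X$ and $G(I-P_X)$ are independent, $Z=V^TGX$ has the distribution of $G'(I-P_X)X$, where $G'$ is an $h\times m_x$ Gaussian matrix.

Let $z_i=V^Tg_i$ be the columns of $Z$, and put $t=\sqrt{2(k+\beta)}$, so that $h=16t^2$. Recall that $\|(I-P_X)X\|\le\tau/\sqrt k$. By (11) and (F1), except with probability $(n+1)e^{-\beta}$, we have $\|z_i\|_2\ge2ta_i$ for all $i$, and $\|Z\|\le\tau+5t\tau/\sqrt k\le6t\tau/\sqrt k$. Together with Step 2, this gives
$$\|z_i\|_2^2\ge4t^2a_i^2\quad\text{for all }i,\qquad\Theta:=R^{-2}+\|Z\|^2\le37t^2\tau^2/k. \tag{16}$$
For $z_i\ne0$, the Cauchy–Schwarz inequality gives
$$\mu_i\ge\frac{(g_i^TVz_i)^2}{z_i^TV^TK_{i-1}Vz_i}\ge\frac{\|z_i\|_2^2}{\|V^TK_{i-1}V\|}, \tag{17}$$
and the resulting bound is trivial for $z_i=0$.

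*Step 4: bounding $V^TK_iV$.* Condition on $G$, which fixes $Z$ and $\Theta$. Let $\chi_i$ indicate that $0<\pi_i<1$ and $\|z_i\|_2^2/\pi_i\le\Theta/(4\beta)$. It is determined before $\xi_i$ is drawn. Hence
$$\Xi_i=\chi_i(\xi_i/\pi_i-1)z_iz_i^T$$
are martingale differences, with
$$\lambda_{\max}(\Xi_i)\le\frac\Theta{4\beta},\qquad\sum_i\mathbb E[\Xi_i^2\mid\text{past}]\preceq\frac\Theta{4\beta}ZZ^T\preceq\frac{\Theta^2}{4\beta}I.$$
By (F4), except with probability $he^{-3\beta/2}$,
$$\sum_{j\le i}\Xi_j\preceq\Theta I\qquad\text{for all }i. \tag{18}$$
Since $ke^{-\beta/2}\le1/11$ and $\beta e^{-\beta/2}\le2/e$, this failure probability is at most $27e^{-\beta}$.

Assume (15) and (18). We prove $\|V^TK_iV\|\le2\Theta$ by induction on $i$, the case $i=0$ being clear. Suppose it holds for all smaller indices. For each $j\le i$ with $\pi_j<1$, (15) and (17) give $\pi_j\ge4\beta\|z_j\|_2^2/\Theta$, so either $\chi_j=1$ or $z_j=0$. For each $j$ with $\pi_j=1$, we have $\xi_j=1$. Therefore
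$$V^TK_iV=R^{-2}I+\sum_{j\le i}z_jz_j^T+\sum_{j\le i}\Xi_j\preceq2\Theta I.$$

*Step 5: conclusion.* The events (15), (16) and (18) all hold except with probability $(2n^2+n+28)e^{-\beta}\le\delta/4$. When they hold, (17) and Step 4 give $\mu_i\ge ka_i^2/(19\tau^2)$. Since $8\beta\ge19$ and $ka_i^2\le\tau^2$, (15) yields $\pi_i\ge ka_i^2/\tau^2$. ∎

### A.8 Proof of Theorem 4

We first prove a lemma by counting sign patterns, in the manner of Alon, Frankl, and Rödl (1985).

**Lemma 5.** *Let $1\le a\le\ell$ and $n\ge\max(2,20\ell\log_2n)$. There is $A\in\{-1,1\}^{a\times n}$ with the following property. If $\Pi\in\mathbb R^{n\times\ell}$ is obtained from the columns of $I_n$ by at most $an/(40\log_2n)$ column operations, then $\|A-F\Pi^T\|>\sqrt n/4$ for every $F\in\mathbb R^{a\times\ell}$.*

*Proof.* Let $T=\lfloor an/(40\log_2n)\rfloor$ and $v=2T+a\ell\le an/(10\log_2n)$. By padding, we may assume that exactly $T$ operations are used. There are at most $(n+T)^{2T+\ell}\le n^{2v}$ ways to choose their operands and the $\ell$ output vectors.

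For each choice, the $an$ entries of $F\Pi^T$ are polynomials of degree at most $T+1\le v$. Their $v$ variables are the $2T$ coefficients and the entries of $F$. The hypothesis forces $n>8e$, so by (F5) they realize at most $(8e\,an)^v\le n^{3v}$ sign patterns. In total, there are at most $n^{5v}\le2^{an/2}$ patterns.

If $\|A-F\Pi^T\|\le\sqrt n/4$, then $\|A-F\Pi^T\|_F^2\le an/16$. So $A$ differs from the sign pattern of $F\Pi^T$ in at most $an/16$ positions. Each pattern is this close to at most $2^{0.34an}$ sign matrices, because the binary entropy of $1/16$ is less than $0.34$. Thus at most $2^{0.84an}$ of the $2^{an}$ sign matrices lack the stated property. ∎

Any sequence of column operations produces $B_Y=Y\Pi$, where $\Pi$ is obtained from $I_n$ by the same operations. Below, $U$ is any matrix with $n$ orthonormal columns and the appropriate number of rows.

*Part (a).* Let $a=\lfloor\ell^2/(16\gamma^2n)\rfloor$. Then $1\le a\le\ell$ and $an\ge\ell^2/(32\gamma^2)$. Take $A$ from Lemma 5, let $X$ be $A$ padded with zero rows, and let $Y=U$. Let $F$ be the first $a$ rows of $B_X$. An output with the required error satisfies
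$$\|A-F\Pi^T\|\le\|(X-B_X\Pi^T)U^T\|\le\frac{\gamma\sqrt{an}\,\sqrt n}{\ell}\le\frac{\sqrt n}4.$$
By Lemma 5, it needs more than $an/(40\log_2n)\ge\ell^2/(1280\gamma^2\log_2n)$ operations.

*Part (b).* Take $A$ from Lemma 5 with $a=k$. Let $t=\lceil4\gamma\sqrt n\rceil$ and
$$X=Y=\begin{bmatrix}tA\\U\end{bmatrix}.$$
Then $\Delta_k=\tau_k(X)^2\le\|U\|_F^2=n$, so the required error is at most $\gamma n$. Let $F$ be the first $k$ rows of $B_X/t$. The upper right block of $XY^T-B_XB_Y^T$ is $t(A-F\Pi^T)U^T$. Hence $\|A-F\Pi^T\|\le\gamma n/t\le\sqrt n/4$, and by Lemma 5 more than $nk/(40\log_2n)$ operations are needed. ∎
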